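# A Short Proof of the √(dT) Regret Bound for Zeroth-Order Optimisation over Cross-Polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

This work gives an elementary proof of the $\mathcal O(\sqrt{dT})$ regret bound of Shao (2024) for bandit convex optimisation with two-point feedback over cross-polytopes. The original analysis rests on a weighted Poincaré inequality for the $\ell_1$-sphere and on a local curvature estimate that restricts the stepsize. We replace the former by flipping the signs of the random direction, and the latter by a global Pinsker-type inequality that follows from Cauchy–Schwarz. The proof is self-contained and covers the same algorithm with the same parameters. It also gives explicit constants, holds in every dimension and removes the stepsize restriction. The same lemmas recover the $\mathcal O(d\delta^{-1}\epsilon^{-3})$ complexity for nonconvex and non-smooth objectives.

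## 1. Introduction

In optimisation with two-point feedback (Agarwal et al., 2010), a learner sees two values of each loss function in place of its gradient. We consider decision sets inside a $d$-dimensional cross-polytope and convex losses that are Lipschitz w.r.t. $\|\cdot\|_1$. For $T$ rounds, Duchi et al. (2015) gave a lower bound of order $\sqrt{dT/\log d}$. Shamir (2017) obtained the regret $\mathcal O(\sqrt{dT}\log d)$, and Akhavan et al. (2022) reduced it to $\mathcal O(\sqrt{dT\log d})$ by sampling from the $\ell_1$-sphere. Shao (2024, Theorem 1) removed the remaining logarithm by combining $\ell_1$-ellipsoidal sampling with mirror descent (MD) for a symmetric Tsallis entropy, in the spirit of Audibert & Bubeck (2010). The lower bound of Janz et al. (2025) shows that this rate is optimal for $T\ge d$.

The only earlier proof of Shao's theorem known to us is the original one, which has two technical parts. The first bounds the second moment of the gradient estimator by the weighted Poincaré inequality of Akhavan et al. (2022, Lemma 3). That result is in turn derived from a functional inequality for the Laplace distribution, by tensorisation, radial projection and mollification. The second part inverts the mirror map to show that the curvature changes little in one step. It requires the stepsize parameter to dominate every realised finite difference.

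Neither part is needed. Once the magnitudes of the coordinates of the random direction are fixed, the finite difference is an odd function of independent signs. Its conditional mean is zero, so no concentration of the magnitudes is required, and bounded differences in the signs suffice. Furthermore, the Bregman divergence dominates a squared weighted $\ell_1$-norm on the *whole* cross-polytope, and the dual norm of the estimator is exactly the size of the finite difference. The textbook analysis of MD then applies with any non-decreasing stepsizes. Table 1 compares the two proofs.

*Table 1. Ingredients of the regret bound*

| | Shao (2024) | This work |
|---|---|---|
| Mean of the estimator | cited, via Stokes' theorem | integration along one coordinate |
| Second moment | cited, via a Poincaré inequality (constant $\approx70$) | sign flips (constant $2$) |
| Stability of MD | inverse mirror map, local self-concordance | one integral and Cauchy–Schwarz |
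| Stepsizes | non-decreasing and large enough | non-decreasing |
| Regret with a constant stepsize | $\sqrt d\max\{\sqrt T,d\}$ | $\sqrt{dT}$ |
| Dimension | $d\ge3$ | $d\ge1$ |

The algorithms and their rates are due to Shao, and our tools are classical. The formula for the mean of the estimator is that of Akhavan et al. (2022). The use of symmetry to centre the finite difference goes back to Shamir (2017). The variance bound for bounded differences is a standard form of the Efron–Stein inequality (Boucheron et al., 2013, Chapter 3), which Akhavan et al. apply to Laplace variables. Our Cauchy–Schwarz step imitates Le Cam's comparison of the total variation and Hellinger distances (Tsybakov, 2009, Section 2.4). Beretta et al. (2026) prove sharp Pinsker inequalities for Tsallis entropies in the unweighted $\ell_1$-norm on the simplex, whereas our argument needs weights that depend on the iterate. None of these results is assumed below.

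Section 2 fixes the notation, and Section 3 proves the main theorem. Section 4 treats nonconvex objectives, and Section 5 concludes. Appendix A contains the remaining proofs.

## 2. Preliminary

We write $B_1(x,r)$ for the closed $\ell_1$-ball in $\mathbb R^d$ with centre $x$ and radius $r$. The random vectors $u$ and $\nu$ are uniform on $\partial B_1(0,1)$ and $B_1(0,1)$, respectively, and $\operatorname{sgn}$ acts coordinatewise. The Bregman divergence of a differentiable convex function $\phi$ is
$$\mathcal B_\phi(y,x)=\phi(y)-\phi(x)-\langle\nabla\phi(x),y-x\rangle .$$

Lipschitz continuity always refers to $\|\cdot\|_1$. By Rademacher's theorem, an $L_1$-Lipschitz function $f$ is differentiable almost everywhere, and $\|\nabla f\|_\infty\le L_1$ wherever the gradient exists.

The next definition is used only for Section 4. In it, $\partial f(y)$ is the Clarke subdifferential, the convex hull of all limits of gradients at points tending to $y$. It contains $\nabla f(y)$ whenever this exists.

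**Definition 1** (Goldstein, 1977; Shao, 2024). *For a Lipschitz function $f$ and $\delta>0$, let*
$$\partial_\delta f(x)=\operatorname{conv}\bigcup_{y\in B_1(x,\delta)}\partial f(y),\qquad \|\nabla f(x)\|_\delta=\min_{g\in\partial_\delta f(x)}\|g\|_\infty .$$
*We call $x$ a $(\delta,\epsilon)$-stationary point if $\|\nabla f(x)\|_\delta\le\epsilon$.*

## 3. Bandit Convex Optimisation

Let $\mathcal K\subseteq B_1(0,D)$ be nonempty, closed and convex. In round $t$, the player chooses $x_t\in\mathcal K$ and the adversary chooses a convex $L_1$-Lipschitz loss $f_t$, which may depend on $x_t$ and on the past. The player then draws fresh randomness and evaluates $f_t$ at two points. Regret is measured against a fixed $x\in\mathcal K$.

The query points may leave $\mathcal K$, so, as in the original proof, the assumptions on $f_t$ must hold around $\mathcal K$. We state them on $\mathbb R^d$. Only the set $\mathcal K+B_1(0,\gamma\sqrt{2D})$ is used, where $\gamma$ is the smoothing parameter below.

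**Exploration.** Given $f$, $x$, $\gamma>0$ and $\Lambda=\operatorname{diag}(\lambda)$ with positive entries, the estimator $g=\mathrm{GE}(f,x,\lambda,\gamma)$ and its finite difference $s$ are
$$s=\frac d{2\gamma}\big(f(x+\gamma\Lambda u)-f(x-\gamma\Lambda u)\big),\qquad g=s\,\Lambda^{-1}\operatorname{sgn}(u).\tag{1}$$

**Lemma 1.** *If $f$ is $L_1$-Lipschitz, then*

*a)* $\mathbb E[g]=\mathbb E[\nabla f(x+\gamma\Lambda\nu)]$,

*b)* $\mathbb E[s^2]\le2L_1^2\|\lambda\|_2^2$.

**Exploitation.** Put $\beta=D/d$. Shao's update-generating function is
$$\phi(x)=\sum_{i=1}^d\psi(x_i),\qquad\psi(a)=\frac{2|a|}{\sqrt\beta}-4\sqrt{|a|+\beta}+4\sqrt\beta .\tag{2}$$
Equivalently, $\psi(0)=\psi'(0)=0$ and $\psi''(a)=(|a|+\beta)^{-3/2}$. We define
$$\lambda_i(x)=\sqrt{|x_i|+\beta},\qquad\|h\|_{(x)}=\sum_{i=1}^d\frac{|h_i|}{\lambda_i(x)},\qquad M=8\sqrt{Dd}.$$
For $\lambda=\lambda(x)$, the estimator (1) satisfies $|\langle g,h\rangle|\le|s|\,\|h\|_{(x)}$ for all $h$. In this norm, the single constant $M$ controls the divergence from both sides.

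**Lemma 2.** *For all $x,y\in B_1(0,D)$,*
$$\frac1M\|y-x\|_{(x)}^2\le\mathcal B_\phi(y,x)\le M .$$

The lower bound does not require $y$ to be close to $x$. The usual MD argument therefore gives the next lemma with no condition relating $\alpha_t$ to $g_t$.

**Lemma 3.** *Let $x_1\in\mathcal K$, $0<\alpha_1\le\dots\le\alpha_T$ and*
$$x_{t+1}=\arg\min_{y\in\mathcal K}\ \langle g_t,y\rangle+\alpha_t\mathcal B_\phi(y,x_t),\tag{3}$$
*where $|g_{t,i}|\le|s_t|/\lambda_i(x_t)$ for all $t$ and $i$. Then, for all $x\in\mathcal K$,*
$$\sum_{t=1}^T\langle g_t,x_t-x\rangle\le M\Big(\alpha_T+\sum_{t=1}^T\frac{s_t^2}{4\alpha_t}\Big).$$
*For the choice $\alpha_t=(\sum_{j\le t}s_j^2)^{1/2}$, which may vanish initially, the left-hand side is at most $\frac32M\alpha_T$.*

> **Algorithm 1** Mirror descent (Shao, 2024)
>
> Choose $x_1\in\mathcal K$. For $t=1,\dots,T$:
>
> 1. Compute $g_t=\mathrm{GE}(f_t,x_t,\lambda(x_t),\gamma)$ and $s_t$ by (1), with a fresh copy of $u$.
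> 2. Set the stepsize $\alpha_t$ and compute $x_{t+1}$ by (3).

**Theorem 1.** *Let $d,T\ge1$, let $f_1,\dots,f_T$ be convex and $L_1$-Lipschitz, and run Algorithm 1 with $0<\gamma\le\sqrt{Dd/T}$. Fix $x\in\mathcal K$ and write $\mathcal R_T=\mathbb E\big[\sum_{t=1}^T(f_t(x_t)-f_t(x))\big]$.*

*a) For every $\tau\ge\sqrt T$, the constant stepsize $\alpha_t=\sqrt{2D}\,L_1\tau$ gives*
$$\mathcal R_T\le20\,L_1D\sqrt d\,\tau .$$

*b) The adaptive stepsize $\alpha_t=(\sum_{j\le t}s_j^2)^{1/2}$ gives*
$$\mathcal R_T\le27\,L_1D\sqrt{dT}.$$

Part a) with $\tau=\max\{d,\sqrt T\}$ and part b) are the two assertions of Shao (2024, Theorem 1), with $c_1=20$ and $c_2=27$.

*Proof.* Let $\Lambda_t=\operatorname{diag}(\lambda(x_t))$. Since $\|\lambda(x_t)\|_2^2=\|x_t\|_1+D\le2D$, Lemma 1b) gives
$$\mathbb E[s_t^2]\le4DL_1^2.\tag{4}$$
The point $z=x_t+\gamma\Lambda_t\nu$ satisfies $\|z-x_t\|_1\le\rho:=\gamma\sqrt{2D}$. Convexity and Lipschitz continuity imply, almost surely,
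$$f_t(x_t)-f_t(x)\le\langle\nabla f_t(z),z-x\rangle+L_1\rho\le\langle\nabla f_t(z),x_t-x\rangle+2L_1\rho .$$
We average over $\nu$ and apply Lemma 1a), conditionally on $f_t$ and the past. Summing over $t$ and using the bound on $\gamma$, we get
$$\mathcal R_T\le\mathbb E\Big[\sum_{t=1}^T\langle g_t,x_t-x\rangle\Big]+2\sqrt2\,L_1D\sqrt{dT}.\tag{5}$$

For the constant stepsize $\alpha=\sqrt{2D}L_1\tau$, Lemma 3, (4) and $T\le\tau^2$ bound the expectation in (5) by
$$M\Big(\alpha+\frac{DL_1^2T}{\alpha}\Big)\le12\sqrt2\,L_1D\sqrt d\,\tau .$$
For the adaptive stepsize, Lemma 3, Jensen's inequality and (4) give
$$\mathbb E\Big[\sum_{t=1}^T\langle g_t,x_t-x\rangle\Big]\le\frac32M\sqrt{4DL_1^2T}=24\,L_1D\sqrt{dT}.\tag{6}$$
The claims follow from $14\sqrt2<20$ and $24+2\sqrt2<27$. □

Taking $\tau=\sqrt T$ shows that a constant stepsize attains $\mathcal O(L_1D\sqrt{dT})$ for every horizon. The original constant-stepsize bound has this order only when $T$ is at least of order $d^2$.

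## 4. Nonconvex Optimisation

Shao (2024, Theorem 2) also applies the method to a nonconvex and non-smooth objective $F(x)=\mathbb E_\xi[f(x;\xi)]$ on $\mathbb R^d$, through the online-to-nonconvex conversion of Cutkosky et al. (2023). Kornowski & Shamir (2023) had treated the Euclidean case. This application has a short proof as well.

**Assumption 1.** *Each $f(\cdot;\xi)$ is $L_1(\xi)$-Lipschitz, and $\mathbb E[L_1(\xi)^2]\le L_1^2$.*

In this section $D=1$ and $\mathcal K=B_1(0,1)$.

> **Algorithm 2** Online-to-nonconvex conversion (Shao, 2024, Algorithm 3)
>
> Choose $y_1^1\in\mathbb R^d$. In each epoch $k=1,\dots,K$, start from any $x_1^k\in B_1(0,1)$ and repeat for $t=1,\dots,T$:
>
> 1. Independently draw $\xi_t^k$ and a uniform $\eta_t^k\in[0,1]$. Set $z_t^k=y_t^k+\eta_t^k\Delta x_t^k$ and $y_{t+1}^k=y_t^k+\Delta x_t^k$.
> 2. Compute $g_t^k=\mathrm{GE}(f(\cdot;\xi_t^k),z_t^k,\lambda(x_t^k),\gamma)$ and $s_t^k$ by (1).
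> 3. Compute $x_{t+1}^k$ by (3) with $\alpha_t^k=(\sum_{j\le t}(s_j^k)^2)^{1/2}$.
>
> After the epoch, set $\bar z^k=\frac1T\sum_tz_t^k$ and $y_1^{k+1}=y_{T+1}^k$. Output $\bar z$, drawn uniformly from $\bar z^1,\dots,\bar z^K$.

**Theorem 2.** *Suppose that Assumption 1 holds and $F(y_1^1)-\inf F\le R$. For $\delta>0$, $T\ge2$, $\Delta=\delta/(2T)$ and $0<\gamma\le\min\{\delta/12,\Delta\sqrt{d/T}\}$, Algorithm 2 satisfies*
$$\mathbb E\big[\|\nabla F(\bar z)\|_\delta\big]\le\frac{2R}{\delta K}+27L_1\sqrt{d/T}.$$
*Hence, for $0<\epsilon\le\min\{L_1,R/\delta\}$, a total of $\mathcal O(RdL_1^2\delta^{-1}\epsilon^{-3})$ function evaluations ensures $\mathbb E[\|\nabla F(\bar z)\|_\delta]\le\epsilon$. For larger $\epsilon$, the initial point is already $(\delta,\epsilon)$-stationary.*

The complexity is the one stated by Shao, although here, unlike in Theorem 1, the tuning of $K$, $T$ and $\gamma$ is ours. The factor $\alpha_t^k$ in step 3 is missing from the printed pseudocode of that paper but is used in its proof.

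The proof, in Appendix A.4, differs from the original in the choice of comparator. Shao follows Cutkosky et al. in selecting it at the end of an epoch, which creates an additional variance term. That term is then expanded conditionally on the comparator, a step that needs justification because the comparator depends on the same noise. We take the descent direction of Goldstein (1977) at the *start* of the epoch. It is fixed before the noise is drawn, so the term does not arise. A related anchored conversion for constrained problems, whose bound retains such a term, is given by Buzaglo & Kornowski (2026).

## 5. Conclusion

The $\mathcal O(\sqrt{dT})$ regret bound over cross-polytopes follows from the standard analysis of MD and two elementary facts. The finite difference is an odd function of independent signs, and the symmetric Tsallis entropy satisfies a global Pinsker-type inequality in a weighted $\ell_1$-norm. The same facts give the nonconvex complexity bound. Like the original results, ours hold in expectation, and the regret is measured against a fixed comparator.

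## References

Agarwal, A., Dekel, O., and Xiao, L. Optimal algorithms for online convex optimization with multi-point bandit feedback. In *COLT*, 2010.

Akhavan, A., Chzhen, E., Pontil, M., and Tsybakov, A. B. A gradient estimator via L1-randomization for online zero-order optimization with two point feedback. In *NeurIPS*, volume 35, pp. 7685–7696, 2022.

Audibert, J.-Y. and Bubeck, S. Regret bounds and minimax policies under partial monitoring. *Journal of Machine Learning Research*, 11:2785–2836, 2010.

Beretta, G., Cesari, T., and Colomboni, R. Generalized Pinsker inequality for Bregman divergences of negative Tsallis entropies. arXiv:2602.05744, 2026.

Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.

Buzaglo, G. and Kornowski, G. Optimal algorithms for nonsmooth nonconvex stochastic optimization with constraints. arXiv:2610.13787, 2026.

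Cutkosky, A., Mehta, H., and Orabona, F. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. arXiv:2302.03775, 2023.

Duchi, J. C., Jordan, M. I., Wainwright, M. J., and Wibisono, A. Optimal rates for zero-order convex optimization: The power of two function evaluations. *IEEE Transactions on Information Theory*, 61(5):2788–2806, 2015.

Goldstein, A. Optimization of Lipschitz continuous functions. *Mathematical Programming*, 13:14–22, 1977.

Janz, D., El-Mhamdi, E.-M., and Akhavan, A. High-probability zeroth-order online convex optimisation beyond Euclidean geometry. arXiv:2509.21484, 2025.

Kornowski, G. and Shamir, O. An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization. arXiv:2307.04504, 2023.

Orabona, F. A modern introduction to online learning. arXiv:1912.13213, 2019.

Shamir, O. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. *Journal of Machine Learning Research*, 18(1):1703–1713, 2017.

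Shao, W. Improved dimensionality dependence for zeroth-order optimisation over cross-polytopes. In *ICML*, PMLR 235, pp. 44413–44428, 2024.

Tsybakov, A. B. *Introduction to Nonparametric Estimation*. Springer, 2009.

## A. Missing Proofs

### A.1. Proof of Lemma 1

Put $G(w)=f(x+\gamma\Lambda w)/\gamma$. Then $G$ is $L_1\lambda_i$-Lipschitz in its $i$-th variable, and $s=\frac d2(G(u)-G(-u))$.

By symmetry, the signs of $u$ are independent fair signs, independent of $|u_1|,\dots,|u_d|$. Let $u_{-i}$ be $u$ with its $i$-th coordinate deleted. This projection is two-to-one and scales the area of every facet equally. Hence $u_{-i}$ is uniform on the unit $\ell_1$-ball of $\mathbb R^{d-1}$ (a point if $d=1$), and $|u_i|=1-\|u_{-i}\|_1$.

a) The unit $\ell_1$-ball of $\mathbb R^n$ has volume $2^n/n!$, so the volumes for $n=d-1$ and $n=d$ have ratio $d/2$. Integrating first along the $i$-th coordinate, we obtain
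$$\begin{aligned}\mathbb E[\partial_iG(\nu)]&=\frac d2\,\mathbb E\big[G(u_{-i},|u_i|)-G(u_{-i},-|u_i|)\big]\\&=d\,\mathbb E[G(u)\operatorname{sgn}(u_i)]=\mathbb E[s\operatorname{sgn}(u_i)],\end{aligned}$$
where the last step uses that $u$ and $-u$ have the same law. Since $\partial_iG(\nu)=\lambda_i\,\partial_if(x+\gamma\Lambda\nu)$, dividing by $\lambda_i$ proves a).

b) Condition on $|u_1|,\dots,|u_d|$. Then $s$ is an odd function of the signs, so it has mean zero. Flipping the $i$-th sign changes each of $G(u)$ and $G(-u)$ by at most $2L_1\lambda_i|u_i|$. It therefore changes $s$ by at most $2c_i$, where $c_i=dL_1\lambda_i|u_i|$.

Reveal the signs one at a time. This writes $s$ as a sum of $d$ orthogonal martingale increments. Given the earlier signs, the $i$-th increment takes two opposite values at most $2c_i$ apart, so its absolute value is at most $c_i$. Thus
$$\mathbb E[s^2]\le\sum_{i=1}^d\mathbb E[c_i^2]=d^2L_1^2\sum_{i=1}^d\lambda_i^2\,\mathbb E[u_i^2].$$
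Finally, $\Pr(|u_i|>r)=\Pr(\|u_{-i}\|_1<1-r)=(1-r)^{d-1}$ for $0\le r<1$, so
$$\mathbb E[u_i^2]=\int_0^12r(1-r)^{d-1}\,dr=\frac2{d(d+1)}\le\frac2{d^2}.\qquad\square$$

### A.2. Proof of Lemma 2

The upper bound is obtained as in Shao (2024). Since $|\psi'|\le2/\sqrt\beta$, convexity gives
$$\mathcal B_\phi(y,x)\le\langle\nabla\phi(y)-\nabla\phi(x),y-x\rangle\le\frac4{\sqrt\beta}\cdot2D=M .$$

For the lower bound, put $h_i=|y_i-x_i|$, $\lambda_i=\lambda_i(x)$ and $\mu_i=\sqrt{\lambda_i^2+h_i}$. The triangle inequality gives $\psi''(x_i\pm r)\ge(\lambda_i^2+r)^{-3/2}$ for $r\ge0$. By Taylor's formula,
$$\mathcal B_\psi(y_i,x_i)\ge\int_0^{h_i}\frac{h_i-r}{(\lambda_i^2+r)^{3/2}}\,dr=\frac{2(\mu_i-\lambda_i)^2}{\lambda_i}\ge\frac{h_i^2}{2\lambda_i\mu_i^2},$$
where the last step uses $\mu_i-\lambda_i=h_i/(\mu_i+\lambda_i)\ge h_i/(2\mu_i)$. We also have $\lambda_i\ge\sqrt\beta$ and $\sum_i\mu_i^2=\|x\|_1+D+\|y-x\|_1\le4D$. The Cauchy–Schwarz inequality now yields
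$$\Big(\sum_{i=1}^d\frac{h_i}{\lambda_i}\Big)^2\le\sum_{i=1}^d\frac{h_i^2}{2\lambda_i\mu_i^2}\cdot\sum_{i=1}^d\frac{2\mu_i^2}{\lambda_i}\le\mathcal B_\phi(y,x)\cdot\frac{8D}{\sqrt\beta}=M\,\mathcal B_\phi(y,x).\qquad\square$$

### A.3. Proof of Lemma 3

This is the standard argument (see, e.g., Orabona, 2019). Put $b_t=\mathcal B_\phi(x,x_t)$, $n_t=\|x_{t+1}-x_t\|_{(x_t)}$ and $\alpha_0=0$. The optimality condition of (3) gives
$$\langle g_t,x_{t+1}-x\rangle\le\alpha_t\langle\nabla\phi(x_{t+1})-\nabla\phi(x_t),x-x_{t+1}\rangle=\alpha_t\big(b_t-b_{t+1}-\mathcal B_\phi(x_{t+1},x_t)\big).$$
We add $\langle g_t,x_t-x_{t+1}\rangle\le|s_t|n_t$ and use the lower bound in Lemma 2:
$$\langle g_t,x_t-x\rangle\le\alpha_t(b_t-b_{t+1})+|s_t|n_t-\frac{\alpha_tn_t^2}M\le\alpha_t(b_t-b_{t+1})+\frac{Ms_t^2}{4\alpha_t}.$$
The first claim follows by summation, because $0\le b_t\le M$ implies
$$\sum_{t=1}^T\alpha_t(b_t-b_{t+1})\le\sum_{t=1}^T(\alpha_t-\alpha_{t-1})b_t\le M\alpha_T .$$

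For the adaptive stepsize, any initial rounds with $\alpha_t=0$ have $g_t=0$ and can be dropped, whichever minimiser is chosen in (3). In the other rounds, $s_t^2/\alpha_t=(\alpha_t^2-\alpha_{t-1}^2)/\alpha_t\le2(\alpha_t-\alpha_{t-1})$. These terms sum to at most $2\alpha_T$, which gives the second claim. □

### A.4. Proof of Theorem 2

Fix an epoch, condition on everything before it and drop the index $k$. Write $\Lambda_t=\operatorname{diag}(\lambda(x_t))$, and let $\mathbb E_t$ be the expectation given the history before round $t$. Set
$$C=\partial_{5\delta/8}F(y_1),\qquad m=\min_{g\in C}\|g\|_\infty .$$
Separating the convex set $C$ from the open cube $(-m,m)^d$ gives a fixed $w\in B_1(0,1)$ with
$$\langle g,w\rangle\le-m\quad\text{for all }g\in C.\tag{7}$$
If $m=0$, we take $w=0$. Since $\|z_t-y_1\|_1\le t\Delta$ and $\|\gamma\Lambda_t\nu\|_1\le\sqrt2\gamma\le\delta/8$, we have
$$\|z_t+\gamma\Lambda_t\nu-y_1\|_1\le\frac{5\delta}8,\qquad\|\bar z^k-y_1\|_1\le\frac{(T+1)\Delta}2\le\frac{3\delta}8 .$$
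The first inequality shows that $\nabla F(z_t+\gamma\Lambda_t\nu)\in C$ almost surely. The second shows that $C\subseteq\partial_\delta F(\bar z^k)$, so $\|\nabla F(\bar z^k)\|_\delta\le m$.

The function $F$ is $L_1$-Lipschitz. Averaging over $\xi_t$ and applying Lemma 1a) to $F$ gives $\mathbb E_t[g_t]=\mathbb E_t[\nabla F(z_t+\gamma\Lambda_t\nu)]$. By (7),
$$\mathbb E_t\langle g_t,w\rangle\le-m.\tag{8}$$
By Fubini's theorem, for almost every $\nu$ the function $F$ is differentiable at $y_t+\eta\Delta x_t+\gamma\Lambda_t\nu$ for almost every $\eta\in[0,1]$. Integrating over $\eta$ yields
$$\begin{aligned}\Delta\,\mathbb E_t\langle g_t,x_t\rangle&=\mathbb E_t\big[F(y_{t+1}+\gamma\Lambda_t\nu)-F(y_t+\gamma\Lambda_t\nu)\big]\\&\ge F(y_{t+1})-F(y_t)-2\sqrt2\gamma L_1 .\end{aligned}\tag{9}$$

Lemma 1b), applied conditionally on $\xi_t$ and $\eta_t$, gives $\mathbb E[s_t^2]\le4L_1^2$. Hence (6) holds with $D=1$ and $x=w$. Combining it with (8) and (9), we obtain
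$$\Delta Tm\le\mathbb E[F(y_1)-F(y_{T+1})]+24\Delta L_1\sqrt{dT}+2\sqrt2\gamma L_1T .$$
Since $\Delta T=\delta/2$ and $\gamma\le\Delta\sqrt{d/T}$, it follows that
$$\mathbb E\big[\|\nabla F(\bar z^k)\|_\delta\big]\le m\le\frac2\delta\,\mathbb E[F(y_1)-F(y_{T+1})]+27L_1\sqrt{d/T}.$$
We now remove the conditioning and average over $k$. The function values telescope to at most $R$, which proves the stated bound. The complexity follows by taking $K=\lceil4R/(\delta\epsilon)\rceil$ and $T=\lceil54^2dL_1^2/\epsilon^2\rceil$.

For the last claim, let $m=\|\nabla F(y_1^1)\|_\delta\le L_1$ and choose $w$ as in (7) for $C=\partial_\delta F(y_1^1)$. Fix $0<r<\delta$. For almost every sufficiently small $e\in\mathbb R^d$, integrating the gradient along the segment from $y_1^1+e$ to $y_1^1+e+rw$ shows that $F$ decreases by at least $rm$. Letting $e\to0$ and $r\to\delta$ gives $\delta m\le R$. Thus $m\le\min\{L_1,R/\delta\}$. □
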